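# A Short Proof of Strikwerda's Theorem on Chaotic Asynchronous Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strikwerda showed that chaotic relaxation with a real iteration matrix $B$ and bounded delays is always convergent if and only if $\rho(|B|)<1$, even when each update must read a single earlier state of the system. We give a short, elementary proof. The iteration is steered through the corners of a sequence of boxes, and the widths of these boxes are multiplied by $|B|$ at each stage. As a supplement, we show that for $N$ unknowns the delays needed to prevent convergence are of order $N^2$ in the worst case.

## 1. Introduction.

Chazan and Miranker [5] introduced chaotic relaxation as a model for solving $x=Bx+d$ on processors that do not wait for one another. They proved that all such iterations converge exactly when $\rho(|B|)<1$. Their nonconvergent iterations assemble the data for one update from several different past states. Strikwerda [6] proved that the criterion is unchanged when this is forbidden, so that each update reads a state which the system has actually occupied.

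The difficult half of Strikwerda's theorem is necessity. His proof uses a nonnegative eigenvector of $|B|$ to build an auxiliary process with many initial vectors. To return to a single initial vector, he encodes one period of that process in a larger matrix, takes a left eigenvector of this matrix, and adjusts the first steps so that a certain inner product is nonzero. Another proof of the Chazan–Miranker theorem is in Bertsekas and Tsitsiklis [4], and Su, Bhaya, Kaszkurewicz, and Kozyakin [7] also strengthened its necessity half. We have not had access to the text of [7], so our detailed comparison is with [6].

The proof given here follows the differences between iterates. Two consecutive iterates differ in at most one component, so they are the corners of a degenerate box. A process that has visited all corners of a box of width $w$ can go on to visit all corners of a box of width $|B|w$. Convergence therefore forces $|B|^kw\to0$. The argument needs no Perron–Frobenius theory, eigenvectors, auxiliary process, or enlarged matrix.

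Several ingredients are borrowed. The idea of storing states whose signs match, or oppose, those of a row of $B$ is Strikwerda's. The rule $w\mapsto|B|w$ is a basic fact of interval arithmetic [1], where the same spectral criterion appears in O. Mayer's theorem on interval iterations; see [2]. Boxes are also a standard tool for proving that asynchronous iterations converge [4], and our proof of sufficiency is a variant of the usual comparison argument [3, 4, 5]. What we add is the observation that one admissible process, started from one vector, can trace out an entire interval iteration.

Section 2 describes the model and states the results. Section 3 contains the whole proof of Strikwerda's theorem. Section 4, on which that proof does not depend, treats the size of the delays, and Section 5 has some closing remarks.

## 2. Chaotic Asynchronous Relaxation.

Let $B=(b_{\ell,m})$ be a real $N$ by $N$ matrix and let $d\in\mathbb R^N$. The system to be solved is

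$$(I-B)x=d, \tag{2.1}$$

or $x=F(x)$, where $F(x)=Bx+d$. Absolute values of vectors and matrices, and inequalities between them, are taken entry by entry. We write $e_j$ for the $j$th coordinate vector and $\rho(A)$ for the spectral radius of $A$. The only matrix fact we quote is that $\rho(A)<1$ if and only if $A^k\to0$, and that in this case $\sum_k A^k$ converges.

A chaotic iteration is given by an update function $u(\nu)\in\{1,\dots,N\}$ and an integer shift function $s(\nu,m)$. From an initial vector $x^0$ it produces the process

$$x_\ell^{\nu+1}=\begin{cases}\displaystyle\sum_{m=1}^N b_{\ell,m}\,x_m^{\nu-s(\nu,m)}+d_\ell & \text{if } \ell=u(\nu),\\[2mm] x_\ell^\nu & \text{otherwise,}\end{cases}\qquad \nu=0,1,2,\dots \tag{2.2}$$

The conditions on these functions are those of [6].

**Condition 1.** Every component is updated infinitely often.

**Condition 2.** There is a constant $\bar s$ such that $0\le s(\nu,m)\le\min(\nu,\bar s)$ for all $\nu$ and $m$.

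**Condition 3.** The shift has the form $s(\nu,m)=s(\nu)$.

Under Condition 3, a step consists of choosing a component $\ell$ and a current or earlier iterate $x^\mu$, and replacing component $\ell$ by $F_\ell(x^\mu)$. We say that the step *reads* $x^\mu$.

The iteration *converges* if there is a solution $x^*$ of (2.1) such that $x^\nu\to x^*$ for every $x^0$. A process started at a solution is constant. Hence convergence implies that the solution is unique, and so that $I-B$ is nonsingular.

**Theorem 2.1** (Chazan and Miranker). *Every iteration satisfying Conditions 1 and 2 converges if and only if $\rho(|B|)<1$.*

Our subject is the following theorem.

**Theorem 2.2** (Strikwerda). *Every iteration satisfying Conditions 1, 2, and 3 converges if and only if $\rho(|B|)<1$.*

We prove sufficiency without using Condition 3, so Theorem 2.1 is obtained at the same time.

Strikwerda also asks how Theorem 2.2 is affected by limits on $\bar s$. The next result is a partial answer. Recall that a Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal rows, and that one exists whenever the order is a power of 2.

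**Theorem 2.3.** *(a) Theorem 2.2 remains true if only iterations with $\bar s\le4N^2$ are admitted.*

*(b) Let $B=H/N$, where $H$ is a Hadamard matrix of order $N\ge8$. Then $\rho(|B|)=1$, but every iteration satisfying Conditions 1, 2, and 3 with $\bar s<N^2/4-N$ converges.*

## 3. Proof of Theorem 2.2.

A *box* is a product $K=\prod_{m=1}^N[\alpha_m,\beta_m]$ with $\alpha\le\beta$, and its *width* is the vector $\beta-\alpha$. A *corner* is obtained by choosing one endpoint of each interval. Intervals may be single points, and we list the $2^N$ corners with repetitions. Let $K'$ denote the smallest box containing $F(K)$.

**Lemma 3.1.** *If $K$ has width $w$, then $K'$ has width $|B|w$. For each corner $z$ of $K'$ and each $\ell$, there is a corner $c$ of $K$ with $z_\ell=F_\ell(c)$.*

**Proof.**

The endpoints of the $\ell$th interval of $K'$ are the minimum and maximum of $F_\ell$ on $K$. The maximum is attained at the corner that uses $\beta_m$ when $b_{\ell,m}\ge0$ and $\alpha_m$ otherwise. The minimum is attained at the opposite corner. The two values differ by $\sum_m|b_{\ell,m}|w_m$. ∎

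**Proof of Theorem 2.2.**

*Sufficiency.* Let $\rho(|B|)<1$. Since $|B^k|\le|B|^k\to0$, we have $\rho(B)<1$, so (2.1) has a solution $x^*$. The errors $y^\nu=x^\nu-x^*$ satisfy (2.2) with $d=0$. The vector $p=\sum_{k\ge0}|B|^k|y^0|$ satisfies $|y^0|\le p$ and $|B|p\le p$, so by induction $|y^\nu|\le p$ for all $\nu$.

Thus $q=\limsup_\nu|y^\nu|$, taken componentwise, is finite. By Conditions 1 and 2, the times of the data from which $y_\ell^\nu$ was last computed tend to infinity with $\nu$. Taking upper limits in (2.2) therefore gives $q\le|B|q$. Hence $0\le q\le|B|^kq\to0$, and $y^\nu\to0$.

*Necessity.* Suppose that every iteration satisfying the three conditions converges, and fix an index $j$. Since $I-B$ is nonsingular, we can choose $x^0$ with $F(x^0)=x^0+e_j$. Updating component $j$ gives $x^1=x^0+e_j$. The segment $K_0$ from $x^0$ to $x^1$ is a box of width $e_j$. Define $K_{k+1}=K_k'$. By Lemma 3.1, the width of $K_k$ is $|B|^ke_j$.

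We continue the process in stages, so that *every corner of $K_k$ occurs among the iterates of stage $k$.* Stage 0 consists of $x^0$ and $x^1$, which are the corners of $K_0$.

Suppose that stage $k$ is complete, and let $z$ be a corner of $K_{k+1}$. By Lemma 3.1, each $z_\ell$ is the value of $F_\ell$ at some iterate of stage $k$. Update the components $\ell=1,\dots,N$ in turn, each reading its own such iterate. After these $N$ steps the current vector is $z$, whatever it was before. Stage $k+1$ consists of the iterates obtained by doing this for each of the $2^N$ corners of $K_{k+1}$.

Each stage after stage 0 has $N2^N$ steps and updates every component. Each of its steps reads one iterate of the preceding stage. Conditions 1, 2, and 3 therefore hold, with $\bar s=2N2^N$, and so the process converges.

The width $|B|^ke_j$ is the difference of two corners of $K_k$, and hence of two iterates of stage $k$. It must therefore tend to $0$. Since $j$ was arbitrary, $|B|^k\to0$, that is, $\rho(|B|)<1$. ∎

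## 4. Proof of Theorem 2.3.

**Proof of (a).**

In the construction above, the only corners of $K_k$ that need to be read are the $2N$ named in the proof of Lemma 3.1, one opposite pair for each row of $B$. Let stage $k\ge1$ visit only these. It then has $2N^2$ steps, so we may take $\bar s=4N^2$. Any two opposite corners $c,\tilde c$ of $K_k$ satisfy $|c-\tilde c|=|B|^ke_j$, and the argument ends as before. ∎

**Proof of (b).**

All entries of $|B|$ equal $1/N$, so $\rho(|B|)=1$. Since $B^TB=I/N$, the system has a unique solution. The errors $y^\nu$ are bounded, because the rows of $|B|$ sum to 1. Suppose that they do not tend to $0$. By scaling $y^0$ we may assume that

$$1-N^{-2}<\limsup_\nu\|y^\nu\|_\infty<1. \tag{4.1}$$

Write $H=(h_{\ell,m})$, and say that a vector $y$ has *type* $\ell$ if the $N$ numbers $h_{\ell,m}y_m$ are all positive or all negative. Distinct rows of $H$ agree in exactly $N/2$ places. Errors of different types therefore differ in at least $N/2$ components, and so occur at least $N/2$ steps apart.

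For $\|y\|_\infty\le1$ and $0<\delta\le1/N$ we have

$$|(By)_\ell|>1-\delta\quad\Longrightarrow\quad y\text{ has type }\ell\ \text{ and }\ \min_m|y_m|>1-N\delta. \tag{4.2}$$

Indeed, if $\sigma$ is the sign of $(By)_\ell$, the nonnegative numbers $1-\sigma h_{\ell,m}y_m$ have sum less than $N\delta\le1$.

By (4.1), there are arbitrarily late errors in which some component $\ell$ exceeds $1-N^{-2}$ in absolute value. We trace such a value back through two generations of updates. By Conditions 1 and 2, we may start so late that these updates exist and read errors with $\|y\|_\infty\le1$.

By (4.2), the chosen value was computed from an error $y^t$ of type $\ell$ with $\min_m|y_m^t|>1-1/N$. For each $m$, let $\nu_m$ be the last step before $t$ with $u(\nu_m)=m$, and put $t_m=\nu_m-s(\nu_m)$. Then $y_m^t=(By^{t_m})_m$, so by (4.2) again $y^{t_m}$ has type $m$.

Let $r=\max_{m\ne\ell}t_m$, so that $r<t$. The errors $y^r$ and $y^t$ have different types, and hence differ in at least $N/2$ components. Thus $\nu_m\ge r$ for at least $N/2-1$ indices $m\ne\ell$. The corresponding times $t_m$ lie in $[r-\bar s,r]$, and any two of them are at least $N/2$ apart. It follows that

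$$\bar s\ge\Big(\frac N2-2\Big)\frac N2=\frac{N^2}4-N,$$

contrary to the hypothesis. ∎

## 5. Conclusions and Discussion.

Necessity in Theorem 2.2 comes down to the fact that a chaotic process can visit the corners of successive interval iterates. In these terms, the auxiliary process of [6] moves among the corners of boxes that are centered at the solution and have an eigenvector of $|B|$ as their width. A process with one initial vector does not come with such a box, and the second half of the construction in [6] is spent on overcoming this. Once the center and the width are left free, a single update supplies the first box.

Theorem 2.3 shows that delays of order $N^2$ are enough for every matrix, and that no construction obeying Condition 3 can achieve a smaller order for all matrices. We have not determined the best constant. Our process may also read an older state after a newer one when updating the same component, so it does not settle Strikwerda's question about iterations in which this is excluded.
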